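# A short proof of the classification of facet-defining triangle inequalities for the quadratic linear ordering problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallach recently determined which triangle inequalities define facets of the quadratic linear ordering polytope. His proof combines rank computations for four, five and six items with a lifting theorem of DeVries. We give a short, self-contained proof that treats all $n\ge 3$ at once. A triangle inequality is encoded by three arcs on the items, and we show that it defines a facet if and only if these arcs form vertex-disjoint directed paths. The argument uses no rank computation, no lifting theorem and no formula for the dimension of the polytope. We also recover the exact separation of the triangle inequalities and the fact that no longer odd-cycle inequality defines a facet.

**Keywords** Linear ordering · Binary quadratic programming · Triangle inequalities · Polyhedral combinatorics

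**Mathematics Subject Classification** 90C09 · 90C20 · 90C27 · 90C57

## 1 Introduction

In the *quadratic linear ordering problem* (QLOP), the items $[n]:=\{1,\dots,n\}$ are to be ranked so as to maximize a quadratic function of the binary decisions "$i$ precedes $j$". Crossing minimization and linear arrangement are among its applications [1]. Relaxations of the associated polytope $P^n_{\mathrm{QLO}}$ are commonly strengthened by triangle inequalities. All of these define facets of the Boolean quadric polytope [2], but only some define facets of $P^n_{\mathrm{QLO}}$. Extending work of DeVries [3], Mallach [4] classified them completely in terms of index patterns.

In this paper, we give a simpler proof of this classification. Its patterns turn out to express a single condition: three arcs read off from the inequality must form vertex-disjoint directed paths. The proof rests on the fact that the change of a quadratic function is *affine* when an ordering is reversed, and also when two neighbouring items are exchanged. One elementary lemma on affine functions shows that both changes are zero if the quadratic function vanishes on the face under study. This determines the function up to a scalar.

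Section 2 introduces the polytope and reviews earlier work. In Sect. 3, we translate inequalities into functions on orderings. Section 4 contains the classification and its consequences, and Sect. 5 concludes.

## 2 Related work

We use the notation of [4]. Let $\Pi_n$ be the set of orderings of $[n]$, where $n\ge3$, and let $I_2:=\{(i,j):1\le i<j\le n\}$ be ordered lexicographically by $\prec$. For an ordering $\pi$, put $x_{ij}(\pi)=1$ if $i$ precedes $j$, and $x_{ij}(\pi)=0$ otherwise. The polytope $P^n_{\mathrm{QLO}}$ is the convex hull of the $n!$ vectors with coordinates $x_\alpha(\pi)$ for $\alpha\in I_2$ and $y_{\alpha\beta}(\pi)=x_\alpha(\pi)x_\beta(\pi)$ for $\alpha\prec\beta$. It was introduced by Buchheim, Wiegele and Zheng [1], who showed that its affine hull is given by

$$y_{ijik}+y_{ikjk}-y_{ijjk}-x_{ik}=0\qquad(i<j<k).\tag{1}$$

Its points satisfy the linearization inequalities

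$$y_{\alpha\beta}\le x_\alpha,\qquad y_{\alpha\beta}\le x_\beta,\qquad x_\alpha+x_\beta-y_{\alpha\beta}\le1,\qquad y_{\alpha\beta}\ge0,\tag{2–5}$$

and, for $\alpha\prec\beta\prec\gamma$, the *triangle inequalities*

$$y_{\alpha\beta}-y_{\beta\gamma}+y_{\alpha\gamma}-x_\alpha\le0,\tag{6}$$

$$y_{\alpha\beta}+y_{\beta\gamma}-y_{\alpha\gamma}-x_\beta\le0,\tag{7}$$

$$-y_{\alpha\beta}+y_{\beta\gamma}+y_{\alpha\gamma}-x_\gamma\le0,\tag{8}$$

$$-y_{\alpha\beta}-y_{\beta\gamma}-y_{\alpha\gamma}+x_\alpha+x_\beta+x_\gamma\le1.\tag{9}$$

As reported in [4], DeVries [3] described $P^3_{\mathrm{QLO}}$ and $P^4_{\mathrm{QLO}}$, and proved that a facet-defining inequality remains so when an item is added. Mallach [4] (see also his preprint [5]) rules out some triangle inequalities by explicit linear combinations. He decides the remaining $48$, $120$ and $60$ inequalities on four, five and six items by evaluating the ranks of matrices of tight vertices. These ranks are compared with the dimension known from [1], and DeVries's theorem extends the facet results to larger $n$. We are not aware of an earlier proof that avoids such computations. None of the dimension, lifting or facet results just mentioned is used below.

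Our tools are classical. We use the indirect method for facet proofs [6]. Isolating a coefficient by exchanging two neighbours is a standard device for the linear ordering polytope, for which see [7]. The reversal symmetry of that polytope is discussed in [8, 9]. Obtaining (6)–(8) from (9) by complementing a variable is the switching operation for cut polytopes, and cutting a cycle inequality along a chord comes from the same theory [10, 11].

## 3 Preparations

The following notions apply to the orderings of any finite set $N$ of items. An *arc* $a=uv$ is an ordered pair of distinct items. Its reverse is $\bar a=vu$, so that $x_{\bar a}=1-x_a$. A real function on orderings is *affine* (*quadratic*) if it can be written as a polynomial of degree at most one (two) in the $x_a$.

A set of arcs is a *forest* if it has no cycle when directions are ignored, where parallel edges count as a cycle. If a set of arcs has no directed cycle, in particular if it is a forest, then some ordering has $x_a=1$ for all its arcs.

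A *triple* is a set $D=\{a,b,c\}$ of arcs on three different pairs of items. We put $\bar D:=\{\bar a,\bar b,\bar c\}$ and

$$t_D:=x_ax_bx_c+x_{\bar a}x_{\bar b}x_{\bar c}=1-x_a-x_b-x_c+x_ax_b+x_ax_c+x_bx_c.\tag{10}$$

Thus $t_D=t_{\bar D}$ is quadratic. It equals $1$ if $x_a=x_b=x_c$, and $0$ otherwise. It is identically zero exactly when $D$ is a directed 3-cycle.

The *slack* of an inequality is its right-hand side minus its left-hand side, viewed as a function on $\Pi_n$. Substitution in (10) gives the following encoding.

**Observation 1** *The slacks of (6), (7), (8) and (9) are $t_D$ for $D=\{\bar\alpha,\beta,\gamma\}$, $\{\alpha,\bar\beta,\gamma\}$, $\{\alpha,\beta,\bar\gamma\}$ and $\{\alpha,\beta,\gamma\}$, respectively. Hence the triangle inequalities correspond bijectively to the pairs $\{D,\bar D\}$ of triples on $[n]$.*

The quadratic functions on $\Pi_n$ can be identified with the affine-linear functionals on the affine hull of $P^n_{\mathrm{QLO}}$. Those vanishing at the vertices of a face form a vector space whose dimension is the codimension of that face. This gives the usual facet criterion.

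**Observation 2** *A valid inequality with slack $t$ defines a facet if and only if $t\neq0$ and every quadratic function that vanishes at all zeros of $t$ is a scalar multiple of $t$.*

We say that $t$ *splits* if $t\ge\varphi+\psi$ for two nonzero, nonnegative quadratic functions with disjoint supports. Such $\varphi$ and $\psi$ are linearly independent and vanish at the zeros of $t$. So an inequality whose slack splits does not define a facet.

Finally, we need two operations on orderings. The reverse of $\pi$ is denoted by $\bar\pi$. For distinct $u,v\in N$, let $N/uv$ arise from $N$ by merging $u$ and $v$ into one item. An ordering $\sigma$ of $N/uv$ gives two orderings $\sigma_{uv}$ and $\sigma_{vu}$ of $N$, in which the merged item is replaced by $u,v$ and by $v,u$, respectively. Each arc $a\notin\{uv,vu\}$ has an image $a'$ on $N/uv$, and

$$x_a(\sigma_{uv})=x_a(\sigma_{vu})=x_{a'}(\sigma).\tag{11}$$

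**Observation 3** *If $\varphi$ is quadratic, then $\pi\mapsto\varphi(\pi)-\varphi(\bar\pi)$ and $\sigma\mapsto\varphi(\sigma_{uv})-\varphi(\sigma_{vu})$ are affine.*

**Proof** The first claim follows from $x_ax_b-(1-x_a)(1-x_b)=x_a+x_b-1$. For the second, write $\varphi=x_{uv}\psi+\rho$, where $\psi$ is affine and neither $\psi$ nor $\rho$ involves $x_{uv}$ or $x_{vu}$. By (11), the difference is $\psi$ with every arc replaced by its image. $\square$

## 4 Characterization and separation of the triangle facets

We begin with the obstruction. A triple *branches* if two of its arcs have the same tail or the same head.

**Lemma 1** *If a triple $D$ branches, then $t_D$ splits.*

**Proof** Passing to $\bar D$ if necessary, let $D=\{vp,vq,c\}$. If $c$ joins $p$ and $q$, say $c=pq$, then transitivity gives

$$t_D=x_{vp}x_{pq}+x_{qp}x_{pv}.\tag{12}$$

Otherwise, $c$ has an end outside $\{v,p,q\}$. Distinguishing whether $p$ precedes $q$ gives $x_{vp}x_{vq}=x_{vp}x_{pq}+x_{vq}x_{qp}$. Multiply this by $x_c$ and add the same identity with all arcs reversed. The result is

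$$t_D=t_{\{vp,pq,c\}}+t_{\{vq,qp,c\}},\tag{13}$$

and both triples on the right are forests. In either case the two summands are nonzero, quadratic and $0/1$-valued. Their supports are disjoint since $t_D\le1$. $\square$

The converse direction needs one lemma on affine functions.

**Lemma 2** *Let the triple $D$ be a forest on a finite set $N$. An affine function $\psi$ that vanishes at all zeros of $t_D$ is identically zero.*

**Proof** Write $\psi=\lambda_0+\sum\lambda_{pq}x_{pq}$ with one arc for each pair of items, and fix such an arc $pq$. Adding it to $D$ creates at most one cycle, so there are two arcs $a,b\in D$ that form a three-edge forest together with $pq$. The images of $a$ and $\bar b$ on $N/pq$ still form a forest. Hence some ordering $\sigma$ of $N/pq$ has $x_{a'}(\sigma)=1$ and $x_{b'}(\sigma)=0$. By (11), both $\sigma_{pq}$ and $\sigma_{qp}$ are zeros of $t_D$, and

$$\lambda_{pq}=\psi(\sigma_{pq})-\psi(\sigma_{qp})=0.$$

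So $\psi$ is constant, and it vanishes at $\sigma_{pq}$. $\square$

We can now prove the classification.

**Theorem 1** *Let $n\ge3$, and let $D$ be a triple on $[n]$. The triangle inequality of $D$ defines a facet of $P^n_{\mathrm{QLO}}$ if and only if $D$ is a union of vertex-disjoint directed paths.*

**Proof** If $D$ is not such a union, then it branches or is a directed 3-cycle. Accordingly, $t_D$ splits or is zero, and there is no facet.

Now let $D$ consist of vertex-disjoint directed paths $P_1,\dots,P_k$, where each item not met by $D$ counts as a path of its own. Let $\pi_0$ be the ordering that lists $P_1,\dots,P_k$ one after another. Then $t_D(\pi_0)=1$. Let $\varphi$ be a quadratic function that vanishes at all zeros of $t_D$.

*Reversal does not change $\varphi$.* The function $\varphi(\pi)-\varphi(\bar\pi)$ is affine by Observation 3. It vanishes at the zeros of $t_D$ because $t_D(\bar\pi)=t_D(\pi)$. By Lemma 2, it is zero.

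*Exchanging neighbours $u,v$ from different paths does not change $\varphi$.* Since $u$ and $v$ lie in different components of $D$, the image $D'$ of $D$ on $[n]/uv$ is again a forest with three arcs. By (11), $t_{D'}(\sigma)=t_D(\sigma_{uv})=t_D(\sigma_{vu})$. So the function $\varphi(\sigma_{uv})-\varphi(\sigma_{vu})$, which is affine by Observation 3, vanishes at the zeros of $t_{D'}$. By Lemma 2, it is zero.

If $t_D(\pi)=1$, then $\pi$ or $\bar\pi$ lists the items of every path in path order. Sorting that ordering by path number, through exchanges of neighbours from different paths, turns it into $\pi_0$. Hence $\varphi(\pi)=\varphi(\pi_0)$. We conclude that $\varphi=\varphi(\pi_0)\,t_D$, and Observation 2 completes the proof. $\square$

To see that this is the full classification of [4], we restate it in the terms used there. Let $G_n$ be the complete graph on $I_2$. An edge of $G_n$ belongs to $I_4$ if its two pairs are disjoint, and to $I_3$ otherwise. The subset $I_3^t\subseteq I_3$ consists of the edges $\{(i,j),(j,k)\}$ with $i<j<k$.

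For a triangle with vertices $\alpha\prec\beta\prec\gamma$, we assign (8) to the edge $e=\{\alpha,\beta\}$, (6) to $f=\{\beta,\gamma\}$, and (7) to $g=\{\alpha,\gamma\}$. In Observation 1, the inequality of an edge thus reverses the opposite vertex, while (9) reverses no vertex.

**Theorem 2** *Let $n\ge3$, and let $T$ be a triangle of $G_n$. Among the inequalities (6)–(9) for $T$, exactly those listed in Table 1 define facets of $P^n_{\mathrm{QLO}}$.*

**Table 1** The facet-defining inequalities of a triangle

| $I_4$-edges | $I_3^t$-edges | Facet-defining inequalities | Statement in [4] |
|:-:|:-:|---|---|
| 0 | any number | none | Theorems 2 and 3 |
| 1 | 2 | (9) | Theorem 4 |
| 1 | 1 | that of the $I_3^t$-edge | Theorem 4 |
| 1 | 0 | that of the $I_4$-edge | Theorem 4 |
| 2 | 1 | (9) and that of the $I_3^t$-edge | Theorem 5 |
| 2 | 0 | those of the two $I_4$-edges | Theorem 5 |
| 3 | 0 | all four | Theorem 6 |

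**Proof** If $T$ has no $I_4$-edge, its three pairs intersect pairwise. They form a 3-cycle or a three-edge star on the items, so Theorem 1 gives no facet.

Otherwise the three pairs form vertex-disjoint undirected paths, and Theorem 1 requires that arcs sharing an item meet head to tail. Before any reversal, this holds exactly for the $I_3$-edges that lie in $I_3^t$. Reversing one of the two arcs switches the property. So the inequality defines a facet if and only if no $I_3^t$-edge of $T$ contains a reversed vertex and every other $I_3$-edge of $T$ contains one. As at most one vertex is reversed, this gives the table. $\square$

Up to reversal, there are $4!/2=12$ triples as in Theorem 1 covering four given items, $5!/2=60$ covering five, and $6!/(3!\cdot2)=60$ covering six. Thus there are $12\binom n4+60\binom n5+60\binom n6$ facet-defining triangle inequalities, in agreement with [4]. Checking them takes $\mathcal O(n^6)$ time. By the next statement, this decides whether a solution of (1)–(5) violates any triangle inequality at all.

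**Corollary 1** *For $n\ge3$, each triangle inequality on three items is implied by (1)–(5). Every other triangle inequality is implied by (1) and the facet-defining triangle inequalities.*

**Proof** Regard the slacks as polynomials in the $x_\alpha$, $\alpha\in I_2$, and linearize them. The slack of a directed 3-cycle becomes the negative of the left-hand side of (1). Expanding by (10) shows that, in both (12) and (13), the right-hand side exceeds the left-hand side by the polynomial $t_{\{vp,pq,qv\}}$. So both linearized identities hold at every solution of (1).

A triple on three items is a directed 3-cycle or is covered by (12), whose summands are slacks of (2)–(5). Every other triple is a forest. If it branches, then (13) replaces it by two forests whose slacks have smaller supports in $\Pi_n$. Repeating this step ends with unions of vertex-disjoint directed paths. $\square$

We finish with the odd-cycle inequalities [2]. Let $C$ be a cycle of $G_n$, which may repeat vertices but not edges. Partition its edges into $C_A$ and $C_B$ with $|C_A|$ odd. Let $V_A$ ($V_B$) list, with multiplicity, the vertices at which two consecutive edges of $C_A$ ($C_B$) meet. The associated inequality is

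$$\sum_{\alpha\in V_A}x_\alpha-\sum_{\alpha\in V_B}x_\alpha-\sum_{e\in C_A}y_e+\sum_{e\in C_B}y_e\le\frac{|C_A|-1}{2}.\tag{14}$$

For $|C|=3$ these are (6)–(9), where $C_B$ consists of the edges with exactly one reversed end. Together with Theorem 2, the following gives Theorem 7 of [4].

**Theorem 3** *For $n\ge4$, no inequality (14) with $|C|\ge4$ defines a facet of $P^n_{\mathrm{QLO}}$.*

**Proof** For $e=\{\alpha,\beta\}$, let $w_e$ be the indicator of $x_\alpha=x_\beta$ if $e\in C_A$, and of $x_\alpha\ne x_\beta$ if $e\in C_B$. The latter indicator is $x_\alpha+x_\beta-2x_\alpha x_\beta$, so the slack $s_C$ of (14) satisfies

$$2s_C=\sum_{e\in C}w_e-1.$$

Suppose first that $C$ is simple. A chord divides it into two shorter cycles. Label the chord $A$ in one and $B$ in the other so that both have an odd number of $A$-edges. The two indicators of the chord sum to $1$, so the two slacks sum to $s_C$. Continuing in this way writes $s_C$ as a sum of triangle slacks. In particular, $s_C\ge0$.

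Two of these triangles contain the first chord, with opposite labels. We may therefore choose their triples $D,D'$ so that $a,b\in D$ and $a,\bar b\in D'$ for some arcs $a,b$. Then $t_D$ and $t_{D'}$ have disjoint supports, and $s_C\ge t_D+t_{D'}$. If both are nonzero, $s_C$ splits. If one is zero, its triple is a directed 3-cycle. The other triple then branches, and $s_C$ splits by Lemma 1.

If $C$ is not simple, it decomposes into at least two edge-disjoint simple cycles. One of them, $C'$, has an odd number of $A$-edges. For an edge $e$ of $C$ outside $C'$, we get $2s_C\ge2s_{C'}+w_e\ge w_e$. Since $w_e=x_ax_b+x_{\bar a}x_{\bar b}$ for two arcs $a,b$ on different pairs, $s_C$ splits again. $\square$

## 5 Conclusion

For every $n\ge3$, the facet-defining triangle inequalities of $P^n_{\mathrm{QLO}}$ are those whose three arcs form vertex-disjoint directed paths. This one condition accounts for all the index patterns found by Mallach. Its necessity follows from transitivity. Its sufficiency follows from two applications of one lemma on affine functions, which replace the rank computations, the dimension formula and the lifting theorem.
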